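# Noise thresholds of Boolean networks with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean network with $k$ inputs per site, whose outputs are flipped with probability $p$, can remember its initial state only if $\theta=1-2p$ is at least of order $k^{-1/2}$. We determine how far this bound moves when each site also reads its own last $M$ states. For random wiring, $k\ge3$ and infinitely many sites, the lowest $\theta$ at which some choice of Boolean functions breaks ergodicity obeys $\theta_c^2\asymp\ln(2+M/k)/(k+M)$, up to absolute constants. A long memory is therefore worth about $M/\ln(M/k)$ inputs. The lower bound holds for every wiring. The upper bound comes from an explicit function that stores a counter in the parities of its own noisy history. For random wiring and $M/k\to0$ we obtain the exact constant, $k\theta_c^2\to\pi/2$, so to leading order short memory does not improve on the memoryless majority function.

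## I. INTRODUCTION

Kauffman proposed randomly wired Boolean networks as models of gene regulation [1]. Each site carries a binary state, which it updates by applying a fixed Boolean function to $k$ other sites. If every output is flipped with probability $p$, it is natural to ask how much noise the best choice of functions can withstand before the network forgets where it started. The answer is conveniently expressed through $\theta=1-2p$.

Mozeika and Saad [2] derived the exact dynamics of such networks in the limit of infinitely many sites. For functions that are balanced on average, they showed that the magnetization has no nonzero stationary value when $\theta<b(k)$, where $b(k)\sim\sqrt{\pi/2k}$. Majority functions attain this bound (see also [3]). For odd $k$, $b(k)$ is also the threshold for reliable computation by noisy formulas [4].

These results rely on the independence of the arguments of each function. Independence is lost when a site reads its own past, as it does in models of the yeast cell cycle [5]. Mozeika and Saad found that for such models the annealed approximation [6] fails and the exact equations involve exponentially many order parameters. Their noise bound does not cover this case.

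Later work has developed approximations for self-interacting networks [7] and has computed the critical noise of particular rules with memory [8]. For arbitrary functions that read $M$ past states, the circuit bound of Evans and Schulman [9] gives ergodicity when $(k+M)\theta^2<1$. The optimal threshold therefore lies between $(k+M)^{-1/2}$ and $b(k)$. The two ends differ by a constant factor even for $M=1$ and large $k$, and by an unbounded factor for large $M$. Agents with a few *noiseless* memory bits can overcome very noisy communication [10], but here the memory is as noisy as everything else.

The purpose of this paper is to locate the optimal threshold $\theta_c(k,M)$ of the infinite, randomly wired network. We prove that
$$
\theta_c^2\asymp\frac{\ln(2+M/k)}{k+M}\quad(k\ge3),\qquad\qquad \frac{\theta_c}{b(k)}\to1\quad(M/k\to0), \tag{1}
$$
where $\asymp$ denotes equality up to absolute constant factors. Thus three inputs suffice to sustain order at noise arbitrarily close to $1/2$, provided that $M$ is a large enough multiple of $\theta^{-2}\ln(1/\theta)$. No function can do this with asymptotically less memory.

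The general lower bound applies the percolation method of Evans and Schulman [9] and Polyanskiy and Wu [11], with a path count adapted to self-couplings. That method alone cannot give the constant $\pi/2$. To obtain it we combine the method with the classical loss of a factor $2/\pi$ when a Gaussian observation is reduced to one bit. A related use of the central limit theorem on trees appears in [12]. Our construction uses the Hadamard code, von Neumann's restoration by majority [13], and the idea of running an automaton on continually re-encoded data, familiar from the work of Gács [14].

Section II defines the model and Section III sets up the information inequality behind both lower bounds. Section IV contains the two bounds, the construction and the resulting phase boundary. Section V discusses what remains open. Two technical estimates are proved in the appendices.

## II. MODEL

The network consists of $N$ spins $S_i(t)\in\{-1,1\}$, updated in parallel for $t\ge1$ by
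$$
S_i(t)=\eta_i(t)Z_i(t),\qquad Z_i(t)=\alpha_i\big(S_i(t-1),\dots,S_i(t-M);\,S_{i_1}(t-1),\dots,S_{i_k}(t-1)\big). \tag{2}
$$
Here $M\ge1$, and $\alpha_i$ is a Boolean function of $M+k$ arguments that does not change with time. We call these arguments the *parents* of $S_i(t)$. The signs $\eta_i(t)$ are independent, with mean $\theta=1-2p\in(0,1)$. In the notation of [2], $\theta=\tanh\beta$, and the threshold networks studied there have $M=1$. The initial condition consists of the histories $(S_i(1-M),\dots,S_i(0))$.

In the *random model* the inputs $i_1,\dots,i_k$ are chosen uniformly, the functions are drawn from a distribution $P(\alpha)$, and the initial histories are drawn from a law $\lambda$. All these choices are independent.

As in [2], we let $N\to\infty$ at fixed time. The sites that can influence a given site then form a tree with probability tending to one. The trajectory $S(t)$ of a site therefore converges in law to that of the root of an infinite $k$-ary tree, in which every vertex reads its children and has its own independent function, history and noise. The $k$ input trajectories are independent copies of the root's trajectory, which is the content of the single-site equation of [2]. The magnetization is $m(t)=\mathbb E S(t)$, and $|m(t)|\le\theta$ for $t\ge1$.

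We call the random model *ergodic* if, for any two initial laws and any $r$, the total variation distance between the two laws of $(S(t+1),\dots,S(t+r))$ tends to zero as $t\to\infty$. The optimal threshold is
$$
\theta_c(k,M)=\inf\{\theta:\text{ the random model is not ergodic for some }P(\alpha)\},
$$
with $\inf\emptyset=1$.

For $k\ge3$ let $k'$ be the largest odd number not exceeding $k$. Let $\gamma=\mathbb E|x_1+\dots+x_{k'}|$ for independent unbiased signs $x_j$. The bound of [2] is $b(k)=1/\gamma$. The second and fourth moments of the sum, and the central limit theorem, give
$$
\tfrac12\sqrt k\le\gamma\le\sqrt k,\qquad\qquad k\,b(k)^2\to\pi/2\quad(k\to\infty). \tag{3}
$$
For $\theta>b(k)$ the majority of $k'$ inputs has both a zero and a nonzero stationary magnetization [2]. A function may ignore its memory, so $\theta_c(k,M)\le b(k)$.

## III. FISHER INFORMATION ANALYSIS

To follow the dependence on the initial condition, we let its law depend on a parameter $s\in(0,1)$. All variables below take finitely many values, with probabilities that are polynomials in $s$. A variable $X$ with law $P_s$ has score $\sigma_X=\partial_s\ln P_s(X)$ and Fisher information $J(X)=\|\sigma_X\|^2$, where $\|\cdot\|$ is the $L^2$ norm. We use four standard facts.

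1. If $X'$ is a function of $X$, then $\sigma_{X'}=\mathbb E[\sigma_X|X']$. Hence $J(X)-J(X')=\|\sigma_X-\sigma_{X'}\|^2\ge0$.
2. $J$ is additive over independent variables.
3. $\sum_x|\partial_sP_s(x)|\le\sqrt{J(X)}$.
4. A variable with law $sP+(1-s)Q$ has $J\le J_0:=1/[s(1-s)]$.

Let $Z$ be a sign, and let the noise $\eta$ be independent of $(U,Z)$. Write $\mu=\mathbb E[Z|U]$. By the chain rule,
$$
J(U,\eta Z)-J(U)=\mathbb E\frac{\theta^2(\partial_s\mu)^2}{1-\theta^2\mu^2},\qquad J(U,Z)-J(U)=\mathbb E\frac{(\partial_s\mu)^2}{1-\mu^2}.
$$
Terms with $\mu=\pm1$ have $\partial_s\mu=0$ and are omitted. Comparing the two expressions gives
$$
J(U,\eta Z)\le(1-\theta^2)J(U)+\theta^2J(U,Z). \tag{4}
$$

Inequality (4) can be read as a percolation process. Declare each spin at a positive time *open* with probability $\theta^2$, independently of everything else. To *peel* a spin from a finite set of spins, delete it and, if it is open, add its parents.

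Suppose that the other members of the set do not depend on the noise of the peeled spin. By (4) and fact 1, the Fisher information of the set is then at most its expected Fisher information after peeling. This applies in particular to a spin with the latest time, and repeated peeling in this order examines each spin at most once. The argument is the Fisher information form of [11, Theorem 5].

## IV. RESULTS

We first give a bound that holds for any wiring. We then sharpen it for the random model with short memory, and show by a construction that it has the correct order for long memory.

### A. Noise upper bound

**Proposition 1.** *Suppose that $k\theta^2<(1-\theta^2)^M$, so that*
$$
\Lambda:=1-(1-\theta^2)^M+k\theta^2<1 .
$$
*Fix any wiring, any functions and any two initial conditions. For every finite set $V$ of spins with times at least $t\ge1$, the total variation distance $D$ between the two laws of these spins satisfies*
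$$
D^2\le|V|\,\Lambda^{t/M-1}.
$$

**Proof.** Use the first initial condition with probability $s$ and the second otherwise, and evaluate at $s=1/2$. Fact 3 gives $4D^2\le J(V)$.

Peel $V$ until only initial spins remain. The final set has Fisher information zero if it is empty, and at most $4$ otherwise. Hence $D^2$ is at most the probability that some path of open spins, each a parent of the preceding one, leads from $V$ to a time at most $M$.

Whenever such a path steps to an earlier spin of the same site, insert all the open spins of that site that it skips. The refined path skips only closed spins. It has at least $r=\lceil t/M-1\rceil$ steps, since each step goes back by at most $M$.

We now count refined paths. A step of length $g$ within a site requires $g-1$ closed spins and one open spin. A step to one of the $k$ inputs requires one open spin. The spins involved in one path have distinct times, so these requirements are independent. The expected number of refined paths with $r$ steps from a given spin is therefore at most
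$$
\Big(\sum_{g=1}^M(1-\theta^2)^{g-1}\theta^2+k\theta^2\Big)^r=\Lambda^r .
$$
Summing over $V$ completes the proof. ∎

Under this condition a finite network forgets its initial state in $O(\log N)$ steps, as one sees by taking $|V|=NM$. Averaging over the disorder and the initial histories shows that the random model is ergodic. Since $-\ln(1-x)\le x/(1-x)$, ergodicity can be broken only if
$$
M\ge\frac{1-\theta^2}{\theta^2}\,\ln\frac1{k\theta^2}. \tag{5}
$$

### B. Boolean networks with short memory

For $M\ll k$, Proposition 1 reaches only $k\theta^2\approx1$, whereas the majority function orders at $k\theta^2\approx\pi/2$. The next result closes this gap.

**Proposition 2.** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If $1\le M\le\delta k$ and $k\theta^2\le\pi/2-\varepsilon$, then the random model is ergodic for every $P(\alpha)$.*

**Proof.** Given two initial laws $\lambda$ and $\lambda'$, draw every history from $s\lambda+(1-s)\lambda'$. For a finite set $A$ of times, let $J_A$ be the Fisher information of the root's function $\alpha$ together with its spins at the times in $A$. We will find $\rho<1$ and $K$, independent of $s$ and $A$, such that
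$$
J_A\le KJ_0\,w(A),\qquad w(A)=|A|\sum_{t\in A}\rho^t . \tag{6}
$$
Ergodicity follows by integrating fact 3 over $s$, because $\int_0^1\sqrt{J_0}\,ds=\pi$.

*Recursion.* Peel only the spins of the root, latest first, until none with a positive time remains. This is allowed because the inputs do not depend on the root's noise. Let $B$ be the set of open times encountered.

What remains is $\alpha$, the spins of each input at the times $B-1$, and possibly some initial spins of the root. Let $\mathcal I$ be the event that such initial spins remain. These pieces are independent, so
$$
J_A\le k\,\mathbb E J_{B-1}+J_0\Pr(\mathcal I). \tag{7}
$$

The set $B$ is dominated by the following branching process. Each $t\in A$ independently founds a family with probability $\theta^2$. A member at time $u$ has a child at each of the times $u-1,\dots,u-M$, independently with probability $\theta^2$.

The mean number of children is $\nu=M\theta^2\le2\delta$, and we take $\delta<1/4$. The size $Y$ of a family then has an exponential tail, with $\Pr(Y=1)\ge1-\nu$ and $\mathbb EY^2\le(1-\nu)^{-3}$. We can therefore choose $\rho<1$ so that
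$$
h:=\mathbb E\big[Y^2\rho^{-MY}\big]\le(1-\nu)^{-4}.
$$
Note that $\rho^{-1}\le h$, and that $h\to1$ as $\delta\to0$.

Every member $u$ of the family founded at $t$ satisfies $u-1\ge t-MY$. The family can reach the initial history only if $t\le MY$. Summing over ordered pairs of families in the first estimate, and using Markov's inequality in the second, we obtain
$$
\mathbb E\,w(B-1)\le\big(\theta^2h+|A|\theta^4h^2\big)\sum_{t\in A}\rho^t,\qquad \Pr(\mathcal I)\le h\sum_{t\in A}\rho^t. \tag{8}
$$

Take $K=\max\{10h,(k+1)/\rho\}$. We prove (6) by induction on $\max A$. If $\max A\le1$, only $k+1$ initial histories are involved, so $J_A\le(k+1)J_0$ and (6) holds. Now let $\max A\ge2$.

*Sets with $|A|\ge2$.* Since $\theta^2\le2\delta$, (8) gives for small $\delta$
$$
k\,\mathbb E\,w(B-1)\le\frac\pi2\Big(\frac h2+\theta^2h^2\Big)w(A)\le0.9\,w(A).
$$
By (7) and the induction hypothesis, $J_A\le(0.9K+h)J_0w(A)\le KJ_0w(A)$.

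*Single times.* Let $A=\{t\}$. Write $U$ for the $k$ input spins at time $t-1$, and put $W=(\alpha,U,S(t-1),\dots,S(t-M))$. By the induction hypothesis,
$$
J(U)\le kKJ_0\,h\rho^t .
$$
Peel the root's spins from $W$, counting $t$ as a member of $B$. Then $B$ is dominated by one family founded at $t$. When $B=\{t\}$ the inputs contribute exactly $J(U)$. Since $\mathbb E[Y^2\rho^{-MY};Y\ge2]\le h-1+\nu$, it follows that
$$
\|\sigma_W-\sigma_U\|^2=J(W)-J(U)\le J_0\rho^t\big[kK(h-1+\nu)+h\big].
$$

The score $\sigma_U$ is independent of $\alpha$. It is a multiple of the centred sum of $k$ independent spins whose common mean is at most $\theta\le1/2$ in absolute value. Applying Appendix A for each value of $\alpha$ gives
$$
\big\|\mathbb E[\sigma_U|\alpha,Z(t)]\big\|\le\big(\sqrt{2/\pi}+e_k\big)\sqrt{J(U)},
$$
where $e_k\to0$ as $k\to\infty$.

By (4) and fact 1, $J_{\{t\}}\le\theta^2\|\mathbb E[\sigma_W|\alpha,Z(t)]\|^2$. The triangle inequality now yields
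$$
J_{\{t\}}\le KJ_0\rho^t\cdot k\theta^2\Big[\big(\sqrt{2/\pi}+e_k\big)\sqrt h+\sqrt{h-1+\nu+h/(kK)}\Big]^2 .
$$
Because $k\ge1/\delta$, the squared bracket tends to $2/\pi$ uniformly as $\delta\to0$. For small $\delta$ its product with $k\theta^2\le\pi/2-\varepsilon$ is below one, which proves (6). ∎

Together with $\theta_c\le b(k)$ and (3), this shows that $\theta_c(k,M)/b(k)\to1$ as $M/k\to0$. For large $k$ the bound of [2] thus extends, to leading order, to every model with one step of memory, whether or not its functions are balanced.

### C. Boolean networks with long memory

We now show that (5) is tight up to a constant factor when $k\theta^2$ is small.

**Proposition 3.** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. Let $k\ge3$, $k\theta^2\le\varepsilon_0$ and*
$$
M\ge\frac{C_0}{\theta^2}\ln\frac1{k\theta^2}.
$$
*Then there are a single Boolean function $\alpha$ and two initial laws for the random model, such that $m(t)\ge0.9\,\theta$ for all $t\ge1$ under the first law, and $m(t)\le-0.9\,\theta$ for all $t\ge1$ under the second.*

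Evidence about an input passes through the noise twice, once when the input sends it and once when the site records it. One memory window then holds too little evidence for a decision, so the site must keep a running total over many windows. It stores this total as a parity relation among its own spins, which it repeatedly decodes and rewrites. It also needs a clock, and the noise supplies one: a rare pattern that appears in the history by chance can afterwards be read without error.

**Proof.** Set
$$
n=\Big\lceil\frac1{k\theta^2}\Big\rceil,\qquad d=16,\qquad \ell=\lceil4\log_2n\rceil .
$$
Let $T$ be the least even integer with $T\ge C\theta^{-2}\ln n$, where the absolute constant $C$ is fixed in Appendix B. Put
$$
L=\lceil\log_2(n^2T)\rceil,\qquad H=3n2^L .
$$
Choosing $\varepsilon_0$ small makes $n$ large. All asymptotic notation refers to $n\to\infty$ and is uniform in $k$. We have $1\le nk\theta^2\le2$ and hence $n\le\theta^{-2}$. It follows that $L+\ell+d=O(\ln(1/\theta))=o(1/\theta)$.

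*The function.* A *register* is a triple $a=(o,r,c)$. It consists of an opinion $o=\pm1$, a count $r\in\{0,\dots,n-1\}$ and a total $c$ modulo $2n^2+1$. There are at most $n^4\le2^\ell$ registers, so we can assign distinct sets $D_a\subseteq\{d+1,\dots,d+\ell\}$ to them. Define
$$
g_a(t)=\prod_{j\in D_a}S(t-j).
$$

A time $t$ is *private* if $S(t-1)=\dots=S(t-d)=-1$. To *write* $a$ at time $t$ is to output $Z(t)=g_a(t)$ if $t$ is private, and the opinion of $a$ otherwise. The *decoded register* $\hat a(t)$ is the maximizer, with ties broken in a fixed way, of
$$
\sum_{u\in(t-T,\,t],\ u\text{ private}}S(u)\,g_a(u). \tag{9}
$$

A time $\tau$ is a *tick* if $S(\tau-L)=-1$ and $S(\tau-L+1)=\dots=S(\tau-1)=1$. Its *vote* is $V_\tau=\sum_{u=\tau+1}^{\tau+T}S(u)$.

A register is updated by a vote as follows. Put $c'=c+\lfloor nV/\sqrt T\rfloor$ modulo $2n^2+1$, and define
$$
\Psi\big((o,r,c),V\big)=\begin{cases}(o,\,r+1,\,c'),&r<n-1,\\ (o',\,0,\,0),&r=n-1,\end{cases}
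$$
where $o'=1$ if $c'\in\{1,\dots,n^2\}$ and $o'=-1$ otherwise.

At time $t$ the site looks for the latest tick $\tau$ in $[t-2T,t-1]$ and acts in one of three ways.

- **Hold.** If there is no such tick, it writes $a(t):=\hat a(t-1)$.
- **Sample.** If $t-\tau\le T$, it outputs the majority of its first $k'$ inputs. We set $a(t):=\hat a(\tau)$.
- **Update.** If $t-\tau>T$, it writes $a(t):=\Psi(\hat a(\tau),V_\tau)$.

This defines a fixed Boolean function of the inputs and of the site's last $4T$ spins. For a suitable $C_0$ we have $4T\le M$.

Let $o(t)$ be the opinion of $a(t)$. Call the site *silent* at time $t$ if $t$ is private or a sampling time. At all other times $Z(t)=o(t)$.

*The initial law.* Start every site at time $-3H-M$ from an arbitrary fixed history. Run it up to time $0$ with its inputs replaced by its own independent dummy sites, which have $Z\equiv1$. The resulting histories are independent and identically distributed, and we take their law as the first initial law. From time $1$ onwards the real inputs are used.

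*Regular intervals.* Let $G$ be the multilinear extension of the majority of $k'$ variables. Its constant coefficient is zero, each linear coefficient is $\gamma/k'$, and the squares of all its coefficients sum to one. For a sign vector $\zeta$ with average $\bar\zeta$, the Cauchy–Schwarz inequality gives
$$
|G(\theta\zeta)-\theta\gamma\bar\zeta|\le\big(e^{k\theta^2}-1-k\theta^2\big)^{1/2}\le k\theta^2 . \tag{10}
$$
For $u\ge1$ let $\zeta(u)$ be the vector of the outputs $Z_j(u-1)$ of the first $k'$ inputs. For $u\le0$ let $\zeta(u)=(1,\dots,1)$.

Fix $t\ge0$ and let $I=(t-2H,t]$. Let $\mathcal T$ be the set of the root's sampling times in $I$. We call $I$ *regular* if the following four conditions hold.

- **(R1)** Any two ticks in $I$ are more than $2T$ apart, and $(t-2H,\,t-H-T]$ contains at least $2n$ ticks.
- **(R2)** If the root writes the same register $a$ throughout $(u-T,u]\subseteq I$, then $\hat a(u)=a$.
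- **(R3)** For every interval $I'\subseteq I$,
$$\Big|\sum_{u\in\mathcal T\cap I'}\big[S(u)-\theta G(\theta\zeta(u))\big]\Big|\le\frac{\theta^2\gamma nT}{20}.$$
- **(R4)** Inputs are seldom silent when they are sampled:
$$\sum_{u\in\mathcal T,\ u\ge1}\frac1{k'}\,\#\{j\le k':\ j\text{ is silent at }u-1\}\le\frac{nT}{24}.$$

Appendix B shows that $I$ is regular with probability at least $1-1/200$, for every $t\ge0$.

*Restoring the opinion.* Call input $j\le k'$ *bad* if $o_j(u-1)=-1$ for some $u\in I$ with $u\ge1$. We claim that if $I$ is regular and at most $k'/3$ inputs are bad, then $o(u)=1$ for all $u\in(t-H,t]$.

Let $\tau_1<\tau_2<\dots$ be the ticks in $I$, and consider only times in $I$. By (R1), the tick $\tau_i$ is followed by $T$ sampling steps, and then by $T$ steps that write $a_i:=\Psi(\hat a(\tau_i),V_{\tau_i})$. By (R2) and induction on time, the root goes on writing $a_i$ up to and including $\tau_{i+1}$. Hence $\hat a(\tau_{i+1})=a_i$ and
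$$
a_{i+1}=\Psi(a_i,V_{\tau_{i+1}}).
$$

Whatever $a_1$ is, one of $a_1,\dots,a_n$ has $r=c=0$. After time $\tau_{2n}+T\le t-H$, the opinion is therefore always the outcome of a complete round of $n$ consecutive votes taken within $I$.

The $nT$ sampling times of such a round form a set $\mathcal T\cap I'$. An input has $\zeta_j(u)=1$ unless it is bad or silent. Condition (R4) thus gives
$$
\frac{nT}4=\frac{nT}3-\frac{2nT}{24}\le\sum_{u\in\mathcal T\cap I'}\bar\zeta(u)\le nT .
$$
Combine this with (R3) and (10). Since $k\theta/\gamma=O(n^{-1/2})$, the votes of the round satisfy
$$
\tfrac16\,\theta^2\gamma nT\le\sum V_\tau\le2\,\theta^2\gamma nT .
$$
Now $\theta\gamma\asymp n^{-1/2}$ and $\theta\sqrt T\asymp\sqrt{\ln n}$, while rounding changes the total by less than $n$. It follows that
$$
\sum\lfloor nV_\tau/\sqrt T\rfloor\asymp n^{3/2}\sqrt{\ln n}.
$$
For large $n$ this lies in $[1,n^2]$, so the outcome is $+1$. This proves the claim.

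*Induction on time.* For $t\ge0$ let $f(t)$ be the probability that $o(u)=-1$ for some $u\in(t-H,t]$. Suppose that $f\le1/100$ at all earlier nonnegative times.

Each input is bad with probability at most $f(t-1)+f(t-1-H)\le1/50$, where terms with negative arguments are omitted. These events are independent, because they depend on disjoint subtrees.

Put $v=\lfloor k'/3\rfloor+1$. For odd $k'\ge3$ we have $v>k'/3$ and $v-1\ge(k'-1)/4$. Counting pairs of bad inputs, we find that more than $k'/3$ inputs are bad with probability at most
$$
\binom{k'}2\binom v2^{-1}50^{-2}\le\frac{12}{2500}.
$$
Hence $f(t)\le1/200+12/2500<1/100$, and this bound holds for all $t\ge0$.

By (B1) below, the root is silent at a given time with probability at most $2^{-d}+o(1)$. Thus $\Pr(Z(t)=-1)\le1/50$, and $m(t)=\theta\,\mathbb EZ(t)\ge0.9\,\theta$.

The second initial law is obtained from dummies with $Z\equiv-1$. The same argument with reversed signs places the total of each round in $[-n^2,-1]$, and gives $m(t)\le-0.9\,\theta$. ∎

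### D. Phase boundary

**Proposition 4.** *There is an absolute constant $C_1$ such that, for all $k\ge3$ and $M\ge1$,*
$$
\frac14\,\frac{\ln(2+M/k)}{k+M}\le\theta_c(k,M)^2\le C_1\frac{\ln(2+M/k)}{k+M}.
$$

**Proof.** Put $R=M/k$ and $x=k\theta^2$. Suppose that $x<\ln(2+R)/[4(1+R)]$. Then $\theta^2\le1/4$, so $(1-\theta^2)^{-M}\le e^{2xR}\le\sqrt{2+R}$. Using $\ln y\le\sqrt y$, we get
$$
k\theta^2(1-\theta^2)^{-M}\le\frac{2+R}{4(1+R)}<1 .
$$
Proposition 1 now gives the lower bound.

For the upper bound, first let $R$ exceed a large absolute constant $R_0$, and take $x=C_0(\ln R)/R$. Then $x\le\varepsilon_0$ and $\ln(1/x)\le\ln R$. Proposition 3 applies and gives $\theta_c^2\le C_0(\ln R)/M$. For $R\le R_0$ it is enough to use $\theta_c^2\le b(k)^2\le4/k$. ∎

This result also measures the failure of the annealed approximation. If the $M$ past states are treated as independent spins with the population mean, a majority function appears to order for $\theta>b(k+M)$. By Proposition 4 and (3),
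$$
\frac{\theta_c(k,M)}{b(k+M)}\ge\frac14\sqrt{\ln(2+M/k)} .
$$
For large $M/k$ the approximation therefore predicts order over a range of $\theta$ in which every network is ergodic, and the ratio of the ends of this range diverges.

## V. DISCUSSION

We have determined, up to constant factors, how far memory can improve the noise bound $b(k)$ of randomly wired Boolean networks with $k\ge3$. A memory much shorter than the connectivity leaves the bound unchanged to leading order. A much longer one acts like $M/\ln(M/k)$ independent inputs. None of the proofs requires solving the exponentially large system of equations for the trajectory.

The logarithm has a simple origin in the percolation picture. A chain of open spins within one site survives for about $e^{\theta^2M}$ links, and each link leads to $k\theta^2$ open input spins on average. Information can persist only if the product of these two numbers is at least one.

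Several questions remain. The constants in Proposition 3 are very large, and we have not determined whether $M\theta_c^2/\ln(M/k)$ has a limit as $M/k\to\infty$. The construction does not cover $k=1$ or $k=2$. It establishes order with $N\to\infty$ taken first, and we have not estimated the lifetime of that order in a finite network. Finally, the function is elaborate and is tuned to the noise level. It would be interesting to know how much of its advantage is available to the linear threshold functions used in biological models.

## REFERENCES

[1] S. A. Kauffman, J. Theor. Biol. **22**, 437 (1969).

[2] A. Mozeika and D. Saad, *Phase transitions and memory effects in the dynamics of Boolean networks*, arXiv:1106.4948 (2011).

[3] T. P. Peixoto, Phys. Rev. Lett. **104**, 048701 (2010).

[4] W. Evans and L. Schulman, IEEE Trans. Inf. Theory **49**, 3094 (2003).

[5] F. Li, T. Long, Y. Lu, Q. Ouyang, and C. Tang, Proc. Natl. Acad. Sci. U.S.A. **101**, 4781 (2004).

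[6] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[7] C. J. Hurry, A. Mozeika, and A. Annibale, *Dynamics of sparse Boolean networks with multi-node and self-interactions*, arXiv:2206.05228 (2022).

[8] H. Chen et al., *Non-Markovian majority-vote model*, arXiv:2008.05634 (2020).

[9] W. Evans and L. Schulman, IEEE Trans. Inf. Theory **45**, 2367 (1999).

[10] O. Feinerman, B. Haeupler, and A. Korman, *Breathe before speaking*, arXiv:1311.3425 (2013).

[11] Y. Polyanskiy and Y. Wu, *Strong data-processing inequalities for channels and Bayesian networks*, arXiv:1508.06025 (2015).

[12] V. Jain, F. Koehler, J. Liu, and E. Mossel, *Accuracy-memory tradeoffs and phase transitions in belief propagation*, arXiv:1905.10031 (2019).

[13] J. von Neumann, in *Automata Studies* (Princeton University Press, 1956), pp. 43–98.

[14] P. Gács, J. Stat. Phys. **103**, 45 (2001).

## Appendix A: Information in one bit of a sum

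Let $X$ be the centred sum of $k$ independent spins with common mean in $[-1/2,1/2]$, normalized to variance one. We show that for any sign $Z$ on the same probability space,
$$
\|\mathbb E[X|Z]\|\le\sqrt{2/\pi}+e_k,
$$
where $e_k\to0$ depends only on $k$.

Along any sequence of means, $X$ converges in law to a standard Gaussian $\xi$, and it has the same second moment. It therefore converges in the quadratic Wasserstein distance, uniformly in the mean. After enlarging the probability space we may assume that $\|X-\xi\|\le e_k$. It remains to show that $\|\mathbb E[\xi|Z]\|^2\le2/\pi$, which is trivial if $Z$ is constant.

Let $\phi$ and $\Phi$ be the Gaussian density and distribution function, and choose $u$ with $\Pr(Z=-1)=\Phi(u)$. For this law of $Z$, $|\mathbb E\xi Z|$ is largest when $Z$ is a threshold function of $\xi$, and then equals $2\phi(u)$. Hence
$$
\|\mathbb E[\xi|Z]\|^2=\frac{(\mathbb E\xi Z)^2}{\operatorname{Var}Z}\le\frac{4\phi(u)^2}{1-(2\Phi(u)-1)^2}.
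$$
The square $[-|u|,|u|]^2$ lies in the disc of radius $\sqrt2|u|$. Comparing their Gaussian measures gives $(2\Phi(u)-1)^2\le1-e^{-u^2}$. The ratio above is thus at most $4\phi(u)^2e^{u^2}=2/\pi$.

## Appendix B: Probability of a regular interval

Let $\mathcal F_u$ be generated by all spins, including the dummies, up to time $u$. Given $\mathcal F_{u-1}$, the spins at time $u$ are independent, and each takes either value with probability $(1\pm\theta)/2$.

Prescribe the values of $r\le2L+\ell+d$ distinct spins generated after the start of the run, and condition on everything before the earliest of them. Since $\theta r=o(1)$,
$$
\Pr(\text{all }r\text{ spins take the prescribed values})=(1+o(1))\,2^{-r}. \tag{B1}
$$
This holds whatever the sites are computing, so the estimates below need no assumption on their registers.

*Condition (R1).* Two occurrences of the tick pattern cannot overlap. By (B1), a given time is a tick with probability $(1+o(1))2^{-L}$. Two given times are both ticks with probability at most $(1+o(1))2^{-2L}$.

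The expected number of pairs of ticks in $I$ at distance at most $2T$ is therefore $O(HT2^{-2L})=O(1/n)$. The number of ticks in $(t-2H,t-H-T]$ has mean $(3+o(1))n$ and second moment at most $(9+o(1))n^2$. By Chebyshev's inequality, (R1) fails with probability $o(1)$.

*Condition (R2).* Fix registers $a\ne a'$, and let $Q$ be the set of private times $u$ with $g_a(u)\ne g_{a'}(u)$. If $a$ is written throughout an interval of length $T$, then the sum (9) for $a$ minus the sum for $a'$ equals
$$
2\sum_{u\in Q}\eta(u), \tag{B2}
$$
with $u$ restricted to that interval. We show that all such sums are positive with high probability.

Put $\kappa=2^{-d-3}$ and $C=324/\kappa^2$. Divide time into cells of length $T/2$. Only $O(n^3)$ cells meet $I$.

The event $u\in Q$ is determined by the preceding $d+\ell$ spins. Because $D_a\ne D_{a'}$, (B1) shows that its conditional probability, given all earlier spins, is $(1+o(1))2^{-d-1}$. Split a cell into residue classes modulo $d+\ell$. Each class has at least a constant multiple of $\theta^{-2}\ge n$ elements. The Azuma–Hoeffding inequality, applied in each class, shows that the cell contains at least $\kappa T$ points of $Q$, except with probability $e^{-\Omega(n)}$.

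The partial sums of $\mathbf 1_Q(u)(\eta(u)-\theta)$, started at the beginning of a cell, form a martingale. By the maximal form of the same inequality, they stay within $\kappa\theta T/3$ of zero for three cells, except with probability
$$
2\exp(-\kappa^2\theta^2T/27)\le2n^{-12}.
$$
There are at most $n^8$ pairs of registers. Both properties therefore hold for all pairs and all cells meeting $I$, with probability $1-o(1)$.

An interval of length $T$ contains a whole cell and lies within three consecutive cells. The sum (B2) is then at least $2(\kappa\theta T-2\kappa\theta T/3)>0$, which gives (R2).

*Condition (R3).* A time $u$ is a sampling time exactly when $[u-T,u-1]$ contains a tick. This event belongs to $\mathcal F_{u-2}$, and
$$
\mathbb E|\mathcal T|\le(1+o(1))\,2HT2^{-L}\le7nT .
$$
Write
$$
S(u)-\theta G(\theta\zeta(u))=\big[S(u)-\theta Z(u)\big]+\theta\big[Z(u)-G(\theta\zeta(u))\big].
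$$
At a sampling time, the first bracket has mean zero given $\mathcal F_{u-1}$. The second is $\mathcal F_{u-1}$-measurable and has mean zero given $\mathcal F_{u-2}$. Both have conditional variance at most one. Summing each bracket over $\mathcal T$ thus gives a martingale with variance at most $7nT$.

Let $y=\theta^2\gamma nT/20$. By (3), $y^2\ge\theta^2nT^2/1600$. By Doob's inequality, both martingales stay within $y/4$ of zero throughout $I$, except with probability $O(1/(\theta^2T))=o(1)$. A sum over $I'$ is a difference of two partial sums, so (R3) follows.

*Condition (R4).* By (B1), the probability that $u\in\mathcal T$ and that a given input is silent at $u-1$ is at most
$$
(1+o(1))\,T2^{-L}\big(2^{-d}+T2^{-L}\big).
$$
The sum in (R4) therefore has mean at most $7nT(2^{-16}+n^{-2})$. By Markov's inequality, (R4) fails with probability at most $168(2^{-16}+n^{-2})$, which is below $1/300$ for large $n$.

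The four failure probabilities add up to at most $1/300+o(1)$. For large $n$ this is less than $1/200$, uniformly in $t$ and $k$.
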